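# Desynchronization with Force Absorption: A Speed Limit and a Characterization of Midpoint Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the cost of force absorption, the principle that neighbors sharing a phase count only once. We treat memoryless rules that all nodes apply simultaneously with a common gain, as in the stability analysis of M-DWARF [1].

We start with two-hop networks. If a smooth absorbing rule keeps their optimal equilibria stable, then its Jacobian on the single-hop network with $q\ge9$ nodes has spectral radius at least $1-16\pi^2/q^2$. Its linearized convergence is then no faster than that of the best-tuned DESYNC. Without absorption, a stable rule can finish in one round.

Next, we allow arbitrary perception graphs and classify the smooth, mirror-symmetric, repulsive absorbing rules. Three properties are equivalent: stability of all equilibria on all graphs, convergence from all states on all graphs for small gains, and always moving toward the midpoint of the two phase neighbors. For every other rule in this class, we build a network with trajectories that never settle.

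Finally, we turn to M-DWARF. The stability conjecture of [1] fails on a ring of ten nodes. On some two-hop network, M-DWARF has non-convergent trajectories for every small gain.

## I. Stability Analysis of Absorbing Rules (Single-Hop and Two-Hop Networks)

DESYNC [3] moves each node toward the midpoint of its two phase neighbors. Its multi-hop behavior is studied in [4] and its single-hop rate in [5]. A related scheduler is analyzed on overlapping cliques in [6]. M-DWARF [2] aims to improve on DESYNC by using all neighbors within two hops. It introduces force absorption so that several neighbors reusing a slot push no harder than one. Choochaisri, Apicharttrisorn and Intanagonwiwat [1] examine it on the star and conjecture local stability on other topologies.

Those works analyze particular algorithms. We ask whether *any* absorbing rule can be stable on all topologies and improve on DESYNC. This section proves the speed limit (Theorem I.2), and Section II proves the classification (Theorem II.5).

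### A. Definition

The period is 1. A *network* is a finite connected graph with at least two nodes, in which adjacent nodes perceive each other. In a *two-hop network*, adjacency means distance at most two in an underlying radio graph. The *single-hop network* is the complete graph.

A *state* gives each node a phase $x_i\in\mathbb R/\mathbb Z$, with different phases at adjacent nodes. For adjacent $i,j$, the *gap* $\Delta_{ij}\in(0,1)$ is $x_j-x_i \bmod 1$. The *view* $S_i$ is the set of all gaps $\Delta_{ij}$ at node $i$.

An *absorbing rule* is a real function $F$ on the nonempty finite subsets of $(0,1)$. With gain $K>0$, one round is

$$x_i'=x_i+KF(S_i).\tag{1}$$

Absorption is the fact that $S_i$ is a set, without multiplicities. For an ordered tuple $0<s_1\le\dots\le s_m<1$, we write $F(s)=F(\{s_1,\dots,s_m\})$. The rule is *smooth* if, for every $m$, this function is $C^1$ on the ordered tuples, ties included. It is *smooth off the antipode* if this holds on the tuples with no entry $1/2$.

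An *equilibrium* is a state in which all nodes feel the same force. It is *stable* if it is Lyapunov stable in the gap coordinates. A state is *optimal* if no state of the network has a larger minimum gap.

DESYNC is the smooth rule $F_D(S)=\min S+\max S-1$. M-DWARF is smooth off the antipode, as formula (11) will show.

### B. Force Component

We first find how a rule responds to neighbors that nearly share a phase. Let $S=\{s_1<\dots<s_m\}$. Assume that $F$ is smooth, or that it is smooth off the antipode and $1/2\notin S$. Define the *weights*

$$w_j=\partial_jF(s),\qquad w_j^-=\lim_{\varepsilon\downarrow0}\frac{F(S)-F(S\cup\{s_j-\varepsilon\})}{\varepsilon},\qquad w_j^+=w_j-w_j^-.$$

**Lemma I.1.** Repeat each $s_j$ a fixed number $r_j\ge1$ of times. At the resulting tuple, the partial derivatives in the $j$th block are $(w_j^-,0,\dots,0,w_j^+)$ if $r_j\ge2$, and $(w_j)$ if $r_j=1$. Consequently, for nonempty sets $U_j\subset[-\varepsilon,\varepsilon]$ of bounded size,

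$$F\Big(\bigcup_j(s_j+U_j)\Big)=F(S)+\sum_j\big(w_j^-\min U_j+w_j^+\max U_j\big)+o(\varepsilon).\tag{2}$$

*Proof.* For $1\le r<r_j$, lowering the first $r$ copies of $s_j$ by $\varepsilon$ always gives the view $S\cup\{s_j-\varepsilon\}$. So the first $r$ derivatives in the block sum to $w_j^-$. Lowering all the copies shows that the whole block sums to $w_j$. This determines the derivatives, and Taylor's formula gives (2). ∎

### C. A Line of Optimal States

Fix $q\ge9$ and put $V_q=\{1/q,\dots,(q-1)/q\}$. For the rest of this section, weights are taken at $V_q$. We treat two cases together.

1. When $F$ is smooth, let $D=\{1,\dots,q-2\}$.
2. When $F$ is smooth off the antipode and $q$ is odd, let $c=(q-1)/2$ and $D=\{1,\dots,q-2\}\setminus\{c\}$.

Our hypothesis is the following.

> **(H$_q$)** On every two-hop network with $2q$ nodes, each optimal equilibrium is stable for at least one gain.

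Take $A\subset\{1,\dots,q-2\}$ with $|A|>q/2$. Form a bipartite radio graph on $\mathbb Z_q\times\{0,1\}$ by joining $(i,0)$ to $(i+k,1)$ for $k\in A$. Any two translates of $A$ intersect, so any two nodes on the same side perceive each other. Nodes on opposite sides perceive each other exactly when they are radio neighbors.

For $0\le t\le1/q$, let $x(t)$ put $(i,0)$ at phase $i/q$ and $(i,1)$ at phase $i/q+t$. The nodes on side 0 have the view

$$S_A(t)=V_q\cup(A/q+t),$$

and those on side 1 have the view $1-S_A(t)$. The minimum gap is $1/q$, and the network contains a clique of size $q$. Hence every $x(t)$ is optimal. Up to a common rotation, (1) becomes

$$t'=t-Kf_A(t),\qquad f_A(t)=F(S_A(t))-F(1-S_A(t)).\tag{3}$$

Suppose that $f_A(t_0)=0$, and that $f_A$ is continuous on $[t_0,t_0+\delta]$ and negative on $(t_0,t_0+\delta]$. An orbit that starts in the latter interval increases and cannot converge there, so it leaves. This remains true for every smaller $\delta$. Thus $x(t_0)$ is unstable for every $K$. The same holds if $f_A$ is positive just to the left of $t_0$.

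Now let $A\subset D$. Then $f_A$ is continuous on $[0,1/q]$, because in case 2 no point meets the antipode. Absorption gives

$$S_A(0)=S_A(1/q)=V_q=1-V_q,$$

so $f_A$ vanishes at both ends. If $f_A$ were nonzero somewhere, one endpoint of a component of $\{f_A\ne0\}$ would be unstable. Therefore (H$_q$) forces $f_A\equiv0$.

Put $e_k=w_k^++w_{q-k}^-$. By (2),

$$f_A(t)=t\sum_{k\in A}e_k+o(t)\qquad(t\downarrow0).$$

For $k\in D$, both $D$ and $D\setminus\{k\}$ have at least $q-4>q/2$ elements. Subtracting their two sums gives

$$e_k=0\qquad(k\in D).\tag{4}$$

In case 2, we also use $A=D\cup\{c\}$. If $e_c<0$, then $f_A<0$ just to the right of 0, contrary to (H$_q$). Hence $e_c\ge0$.

### D. Linear Approximation

We now move to the single-hop network with $q$ nodes. Write $x_i=i/q+u_i$. Up to a common rotation, the linearization of (1) is

$$u_i'=u_i+K\sum_{k=1}^{q-1}w_k(u_{i+k}-u_i).$$

Its eigenvalues on the gaps are

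$$\mu_j=1+K\sum_{k=1}^{q-1}w_k\big(e^{2\pi\mathrm ijk/q}-1\big),\qquad 1\le j\le q-1.$$

Their real parts depend only on the sums $\sigma_k=w_k+w_{q-k}=e_k+e_{q-k}$. By (4), $\sigma_k=0$ for $2\le k\le q-2$, except that $\sigma_c=\sigma_{c+1}=e_c$ in case 2. Therefore

$$1-\operatorname{Re}\mu_j=K\sigma_1\Big(1-\cos\frac{2\pi j}{q}\Big)+Ke_c\Big(1-\cos\frac{2\pi jc}{q}\Big).\tag{5}$$

In case 1, the terms with $e_c$ are omitted here and below.

### E. The Bound of Eigenvalues

Let $\rho=\max_j|\mu_j|$. To bound $\rho$ from below, we may assume $\rho\le1$. Then (5) is at most 2 for every $j$. Averaging its right side over $j=0,\dots,q-1$ gives $K(\sigma_1+e_c)\le2$.

Take $j=2$. Since $\cos(4\pi c/q)=\cos(2\pi/q)\ge\cos(4\pi/q)$ and $e_c\ge0$,

$$1-\operatorname{Re}\mu_2\le K(\sigma_1+e_c)\Big(1-\cos\frac{4\pi}q\Big)\le\frac{16\pi^2}{q^2}.$$

In case 1, more is true. If $\sigma_1\le0$, then $\rho\ge1$. Otherwise, the numbers $\operatorname{Re}\mu_j$ are exactly the eigenvalues of DESYNC with gain $K\sigma_1/2$. We have proved the following.

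**Theorem I.2 (Speed limit).** Let $q\ge9$. Let $F$ be an absorbing rule that is smooth, or smooth off the antipode with $q$ odd. If (H$_q$) holds, then for every gain the equally spaced state of the single-hop network with $q$ nodes has

$$\rho\ge1-\frac{16\pi^2}{q^2}.$$

If $F$ is smooth, then $\rho$ is also at least the smallest spectral radius that DESYNC attains on this network.

Thus the linearized system needs $\Omega(q^2\log(1/\varepsilon))$ rounds to shrink its worst perturbation by a factor $\varepsilon$. Any two of absorption, stability and speed are compatible:

- *Absorption and stability.* DESYNC satisfies (H$_q$), by Lemma II.1 below, and attains $\rho=1-\Theta(q^{-2})$. So the order of the bound is sharp.
- *Stability and speed.* Let a node with $m$ neighbors use the force $\sum_j(s_j-\frac12)/(m+1)$, counting multiplicities. With $K=1$, each perturbation $u_i$ is replaced by its average over the closed neighborhood. Every equilibrium is stable, and a single-hop network is equally spaced after one round.
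- *Absorption and speed.* Put $s_0=0$, $s_{m+1}=1$, $g_k=s_{k+1}-s_k$ and $\nu=\sum_k g_k^2$. Take a $C^1$ function $\chi$ with $\chi(0)=0$ and $\chi=1$ on $[\frac12,\infty)$. The rule $F=\frac\nu2\sum_{k=0}^m(s_k+s_{k+1}-1)\chi(g_k/\nu)$ is smooth and absorbing. Its weights at $V_q$ all equal $1/q$, so $\rho=0$ when $K=1$.

## II. Convergence Analysis of Absorbing Rules (General Multi-Hop Networks)

The instability in (3) slides from one optimal schedule toward another, so one might hope that a rule could tolerate it and still always converge. We now rule this out on general perception graphs, for symmetric repulsive rules.

### A. Definition

A rule is *symmetric* if $F(1-S)=-F(S)$ for every view $S$. A smooth rule is *repulsive* if, at every ordered tuple with $F(s)=0$,

$$\partial_1F>0,\qquad\partial_mF>0,\qquad\sum_j\partial_jF>0.\tag{6}$$

In words, a resting node retreats when either phase neighbor approaches, and it is pushed back when it alone is displaced. No sign is prescribed for its response to any other single neighbor.

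A *midpoint rule* is a rule for which $F(S)$ always has the same sign as $F_D(S)$, zero included. It may use the whole view to choose the length of a step, but it moves in the direction of DESYNC.

### B. Midpoint Rules

**Lemma II.1.** Let $F$ be a smooth midpoint rule. For each network and each $\gamma>0$, there is $K_0>0$ such that, for $K\le K_0$, the gaps converge to those of an equilibrium from every state with minimum gap at least $\gamma$. Each equilibrium is stable for all sufficiently small gains.

This direction adapts a known argument. The midpoint iteration is an additive form of matrix balancing in the maximum norm. Convergence of the sequential balancing iteration is due to Chen, and Schulman and Sinclair [7] give an order-theoretic proof. We include a proof for simultaneous steps of variable length.

*Proof.* Put $b_i=\min S_i$ and $a_i=1-\max S_i$. Translating $S_i$ by $(a_i-b_i)/2$ makes $F$ vanish. On tuples in $[\gamma,1-\gamma]$ of bounded length, smoothness therefore gives $|F(S_i)|\le C|b_i-a_i|$. For $K\le K_0=1/(4C)$, we can write $KF(S_i)=\theta_i(b_i-a_i)$ with $0<\theta_i\le\frac14$. Then

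$$\Delta_{ij}'=\Delta_{ij}+\theta_j(b_j-a_j)+\theta_i(a_i-b_i),\qquad a_j,b_i\le\Delta_{ij}.\tag{7}$$

*Progress.* Suppose that some node moves. Let $\mu$ be the least value of $\min(a_i,b_i)$ over the moving nodes. A gap smaller than $\mu$ has two resting endpoints and does not change.

If $\Delta_{ij}\ge\mu$, each correction in (7) is at least $-(\Delta_{ij}-\mu)/4$. So gaps above $\mu$ stay above $\mu$, and gaps equal to $\mu$ do not decrease. A moving node that attains $\mu$ strictly increases one of the latter.

Hence the increasingly sorted list of gaps strictly increases in lexicographic order. In particular, the minimum gap never decreases. Since $\Delta_{ij}+\Delta_{ji}=1$, all gaps stay in $[\gamma,1-\gamma]$.

*Stability.* If $\Delta_{ij}$ is a smallest gap of a state, then $F(S_i)\le0\le F(S_j)$. So at an equilibrium $y$, all forces vanish and $a_i=b_i$. A nearby state has gaps $\Delta_{ij}(y)+u_j-u_i$ for a small real vector $u$. In that state,

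$$2(\min u-u_i)\le b_i-a_i\le2(\max u-u_i).$$

Thus $u_i'=u_i+\theta_i(b_i-a_i)$ lies in $[\min u,\max u]$. This proves stability among states with minimum gap at least $\gamma$. These include a neighborhood of $y$ when $\gamma$ is smaller than the minimum gap of $y$.

*Convergence.* The limit points of a trajectory of gap vectors form a compact, forward-invariant set. Choose one whose sorted list is lexicographically largest. By the progress step, it is an equilibrium. By the stability step, the trajectory converges to it. ∎

### C. A Negative Force Component

**Lemma II.2.** Let $F$ be a smooth, symmetric, repulsive absorbing rule that is not a midpoint rule. Then some view $S=\{s_1<\dots<s_m\}$ and some index $1<p<m$ satisfy

$$F(S)=0,\qquad w_p<0,\qquad w_1^->0,\qquad w_m>0,\qquad W:=\sum_jw_j>0.\tag{8}$$

The proof uses the principle that monotonicity and invariance under duplication leave only the two extreme values relevant. In decision theory, this goes back to Milnor and to Arrow and Hurwicz [8].

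*Proof.* Suppose that all partial derivatives are nonnegative at every zero of $F$. Let $s\le s'$ coordinatewise, with $F(s)\ge0$. Along the segment from $s$ to $s'+\varepsilon\mathbf 1$, the derivative of $F$ is positive at every zero, by (6). So $F(s'+\varepsilon\mathbf1)>0$ for small $\varepsilon>0$, and hence $F(s')\ge0$. Likewise, $F(s')\le0$ implies $F(s)\le0$.

Consider a tuple $s$ with first entry $b$ and last entry $1-b$. If it has one entry, symmetry gives $F(s)=0$. Otherwise,

$$(b,\dots,b,1-b)\le s\le(b,1-b,\dots,1-b).$$

Both outer tuples represent $\{b,1-b\}$, where symmetry makes $F$ vanish. Hence $F(s)=0$. By (6), $F(s+t\mathbf1)$ has the sign of $t$. Every tuple is such a translate, so $F$ is a midpoint rule, which is a contradiction.

Therefore some zero has a negative partial derivative. Separate its tied entries slightly, and use (6) to restore $F=0$ by a small translation. The derivative stays negative. The other claims follow from (6), applied to this tuple and to the tuple with $s_1$ doubled. ∎

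### D. Building the Network

In Sections II-D to II-F, we assume only that $F$ is symmetric and absorbing, that Lemma I.1 applies at $S$, and that (8) holds.

We will build a cyclic negative feedback loop of the kind introduced by Goodwin [9]. The negative weight provides amplification, since the other weights add up to more than $W$. The obstacle is that perception is mutual, while the signal must travel in one direction. Absorption removes this obstacle: by Lemma I.1, a point strictly inside a small cluster has no first-order effect.

A *diagram* has finitely many *types*. It has *links*, each joining two different types, and *anchors*, each attached to one type. Every link and anchor carries a rational *offset* $\beta\in(0,1)$. We require that the links connect all types and that each type has an anchor. Given small displacements $\xi_v$, define $S_v(\xi)$ to consist of

- the point $\beta-\xi_v-\xi_u$ for each link between $v$ and $u$, and
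- the point $\beta-\xi_v$ for each anchor of $v$.

We claim that some network realizes the system

$$\xi_v'=\xi_v+KF(S_v(\xi))\tag{9}$$

for as long as the displacements remain small.

Let $\Gamma$ be a finite subgroup of $\mathbb R/\mathbb Z$ containing all offsets. For each type $v$ and each $g\in\Gamma$, create nodes $(v,g,+)$ and $(v,g,-)$ with phases $g+\xi_v$ and $g-\xi_v$. Add edges as follows, for all $g\in\Gamma$.

- For a link between $u$ and $v$, join $(u,g,+)$ to $(v,g+\beta,-)$, and join $(v,g,+)$ to $(u,g+\beta,-)$.
- For an anchor of $v$, create a new node at phase $g$, and join it to $(v,g-\beta,+)$ and $(v,g+\beta,-)$.

The node $(v,g,+)$ has the view $S_v(\xi)$. The node $(v,g,-)$ has the mirror view and feels the opposite force. Each anchor node has a view equal to its own mirror image, so it stays fixed. Thus (1) reduces exactly to (9).

We keep any one connected component. It contains nodes of every type, together with their anchors. Its gaps therefore determine $\xi$, so instability and non-convergence pass from (9) to the network.

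Our diagram has types $0,\dots,L$, where $L\ge2$ is even. It uses constants $\Lambda>1$ and $\kappa_0,\dots,\kappa_L$, and a small scale $\eta>0$. We will choose $L$ first, then $\Lambda$, then the $\kappa_l$, and $\eta$ last. Put $d_l=(L+1-l)\Lambda$.

| Element | Offsets |
|---|---|
| Links between $l$ and $l-1$, for $2\le l\le L$ | $s_j\pm\eta d_l$ for all $j\ne p$ |
| Links between $1$ and $0$ | $s_m\pm\eta d_1$ |
| Link between $0$ and $L$ | $s_1$ |
| Anchors of type $1$ | $s_j\pm\eta d_1$ for $j\notin\{p,m\}$ |
| Anchors of type $0$ | $s_1+\eta$, $\ s_1+\eta\Lambda$, $\ s_m\pm\eta d_0$, and $s_j$ for $j\notin\{1,p,m\}$ |
| One further anchor of each type $l$ | $s_p+\eta\kappa_l$ |

Each offset is then moved by at most $\eta^2$ to make it rational.

### E. Piecewise Linear Approximation

Write $\xi=\eta z$, with all $|z_l|<\Lambda/2$. Each view consists of one cluster near each $s_j$. To apply (2), we identify the extreme points of the clusters before rounding.

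Consecutive widths $d_l$ differ by $\Lambda$, and $d_L=\Lambda$. So, in the view of any type, the links to the next type in the cycle $0,1,\dots,L,0$ lie strictly inside their clusters. They drop out of (2).

For type 0, the cluster near $s_1$ has scaled positions $-z_0-z_L$, $\ 1-z_0$ and $\Lambda-z_0$. Its minimum is $-z_0+\min(-z_L,1)$, and its maximum is $\Lambda-z_0$. Every other cluster is a single anchor, or has its widest $\pm$ pair as its extremes.

Since $w_p\ne0$, we can choose $\kappa_l$ to cancel the constant term in the force on type $l$. Then, as $\eta\to0$, the quantity $\eta^{-1}F(S_l(\eta z))$ converges uniformly to

$$\begin{cases}-Wz_0+w_1^-\min(-z_L,1),&l=0,\\-Wz_1-w_mz_0,&l=1,\\-Wz_l-(W-w_p)z_{l-1},&2\le l\le L.\end{cases}$$

Put $\alpha=(W-w_p)/W>1$. Change coordinates by $z_l=\zeta_ly_l$, where $\zeta_0=1$ and $\zeta_l=(-1)^l(w_m/W)\alpha^{l-1}$ for $l\ge1$. Let $h=w_1^-/W$ and $G=h\zeta_L$, both of which are positive. System (9) becomes

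$$y'=y+KW\,\Psi^\eta(y),$$

where $\Psi^\eta$ converges uniformly to the field

$$\Psi_0(y)=\min(-Gy_L,h)-y_0,\qquad\Psi_l(y)=y_{l-1}-y_l\quad(1\le l\le L).\tag{10}$$

This field does not depend on $\Lambda$. Put $M=G(h+L+1)$ and define the box

$$B=\{y:\ -M-l-1\le y_l\le h+l+1\ \text{ for }0\le l\le L\}.$$

We choose $\Lambda>1$ so that $|z_l|<\Lambda/2$ throughout $B$.

For $y\in B$, formula (10) gives $y_l+\Psi_l(y)\in[-M-l,\,h+l]$ for every $l$. Once $\|\Psi^\eta-\Psi\|_\infty\le1$ on $B$, the map $y\mapsto y+\Psi^\eta(y)$ therefore sends $B$ into itself. By convexity, $B$ is invariant for every $K\le1/W$. By Brouwer's theorem, $\Psi^\eta$ has a zero in $B$.

### F. Finding Eigenvalues

At a zero of $\Psi$, all coordinates equal a number $t$ with $t=\min(-Gt,h)$. This forces $t=0$. Near the origin, $\Psi$ is linear, and its matrix $J$ has characteristic equation

$$(\lambda+1)^{L+1}=-G.$$

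So $J$ is invertible, and it has an eigenvalue with real part

$$G^{1/(L+1)}\cos\frac{\pi}{L+1}-1.$$

This tends to $\alpha-1>0$ as $L\to\infty$. We fix an even $L$ for which it is positive.

At $y=0$, the scaled points in each cluster are distinct. Hence they keep their order on a fixed small ball $B_0\subset B$ about the origin, for all small $\eta$. On this ball, $\Psi^\eta$ is $C^1$, and Lemma I.1 shows that $D\Psi^\eta\to J$ uniformly. In particular, $\Psi^\eta$ is injective on $B_0$ for small $\eta$.

By uniform convergence, all zeros of $\Psi^\eta$ in $B$ tend to the origin. We can therefore fix $\eta$ so that there is exactly one zero $y^*$ in $B$, it lies in the interior of $B_0$, and $D\Psi^\eta(y^*)$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>0$. For every $K>0$, we have $|1+KW\lambda|>1$. Thus $y^*$ is unstable for every gain.

To obtain non-convergence, we use the following form of the center-stable manifold theorem [10, Theorem III.7].

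**Theorem II.3 (Center-stable manifold).** Let $T$ be a $C^1$ local diffeomorphism of $\mathbb R^d$ fixing $y^*$. Suppose that $DT(y^*)$ has an eigenvalue of modulus greater than 1. Then $y^*$ has a neighborhood such that all points whose forward orbits remain in it lie in a $C^1$ disc of dimension less than $d$.

The field $\Psi^\eta$ is Lipschitz on $B$, because sorting a tuple is a Lipschitz operation. For small $K$, the map $T=\mathrm{id}+KW\Psi^\eta$ therefore satisfies $|Ty-T\tilde y|\ge|y-\tilde y|/2$ on $B$. It is a local diffeomorphism at $y^*$, and preimages of null sets under $T$ are null.

A convergent orbit in $B$ must tend to $y^*$, so it eventually lies in the disc of Theorem II.3. The starting points of such orbits form a countable union of null sets. Hence almost every orbit in $B$ fails to converge. We have proved the following.

**Lemma II.4.** Let $F$ be a symmetric absorbing rule, and let $S$ satisfy (8) and the smoothness assumption of Lemma I.1. Then some network has an equilibrium that is unstable for every gain. For every sufficiently small gain, the same network has trajectories whose gaps do not converge. These gaps stay above a positive constant independent of the gain.

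### G. The Classification

**Theorem II.5 (Classification).** For a smooth, symmetric, repulsive absorbing rule $F$, the following are equivalent.

1. $F$ is a midpoint rule.
2. On every network, each equilibrium is stable for at least one gain.
3. For every network and every $\gamma>0$, all sufficiently small gains make the gaps converge from every state with minimum gap at least $\gamma$.

*Proof.* By Lemma II.1, statement 1 implies statements 2 and 3. If statement 1 fails, Lemma II.2 supplies a view satisfying (8). Lemma II.4 then contradicts both 2 and 3. ∎

In particular, a rule in this class that converges on every network has exactly the equilibria of DESYNC on every network.

## III. Stability Analysis of M-DWARF (Two-Hop Networks)

Suppose that a node perceives distances $\delta_1\le\dots\le\delta_r<1/2$ on one side. The closest, resistance and absorption components defined in [1] add up to

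$$\frac1{\delta_1}+\sum_{j<r}\frac1{\delta_j}-\sum_{j>1}\frac1{\delta_j}=\frac2{\delta_1}-\frac1{\delta_r}.$$

With $P(E)=2/\min E-1/\max E$ and $P(\emptyset)=0$, M-DWARF is therefore the rule

$$F_M(S)=P(\{1-s:s\in S,\ s>\tfrac12\})-P(\{s\in S:s<\tfrac12\}).\tag{11}$$

The star calculation in [1] later sets all three component indicators to 1, which differs from their definitions. We follow the definitions.

The rule $F_M$ is symmetric, absorbing and smooth off the antipode. On each side, it ignores every point strictly between the nearest and the farthest.

### A. Finding Eigenvalues on a Ring

Let the radio graph be a ring with $n=3k+1$ nodes, where $k\ge3$, and put $x_i=ik/n$. On each side, a node sees a radio neighbor at distance $k/n$ and a second neighbor at distance $(k+1)/n$. This state is an equilibrium, and its $n$ phases are equally spaced.

It is also optimal. If all gaps of a state are at least $\gamma$, the arcs $[x_i,x_i+\gamma)$ of nodes within two hops are disjoint. Each point of the circle then lies in at most $\lfloor n/3\rfloor=k$ arcs, so $\gamma\le k/n$.

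The linearization is

$$u_i'=u_i+Kn^2\Big(\frac{2(u_{i+1}+u_{i-1}-2u_i)}{k^2}-\frac{u_{i+2}+u_{i-2}-2u_i}{(k+1)^2}\Big).$$

The Fourier mode of angle $\vartheta=2\pi/n$ has the eigenvalue

$$1+4Kn^2(1-\cos\vartheta)\Big(\frac{1+\cos\vartheta}{(k+1)^2}-\frac1{k^2}\Big).$$

This exceeds 1 exactly when $1+\cos\vartheta>(1+1/k)^2$. For $k=3$, the condition is $\cos36^\circ>7/9$, which is true. As $k$ grows, the left side increases and the right side decreases. So the equilibrium is unstable for all $k\ge3$ and all $K>0$.

### B. A Two-Hop Network That Does Not Settle

The view $S=\{0.01,\,0.49,\,0.51,\,0.99\}$ satisfies (8) with $p=2$, because $w_1=w_1^-=w_4=2\cdot10^4$ and $w_2=w_3=-0.49^{-2}$. We realize its diagram by a two-hop network. Let

$$I=(0.01,0.49)\cup(0.51,0.99).$$

For small $\eta$, the rule ignores any extra points of a view $S_v(\xi)$ that lie in a fixed compact subset of $I$.

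Keep the type nodes and anchor nodes of Section II-D, and use the anchor edges as radio edges. For a link between $u$ and $v$, write its offset as $\beta=\tau+\tau'\bmod1$, with $\tau$ rational. Enlarge $\Gamma$ to contain all these numbers. Replace the link by one relay node at each phase $g\in\Gamma$, with radio edges to

$$(u,g-\tau,+),\quad(u,g+\tau,-),\quad(v,g-\tau',+),\quad(v,g+\tau',-).$$

The radio graph is bipartite. Within two hops, a node of sign $+$ sees its prescribed view and the following extra points, up to $O(\eta)$:

- the point $2\beta$ for each of its anchors, which is near $0.02$ or $0.98$;
- the points $\tau$, $2\tau$ and $\tau-\tau'$ for each of its links, or the same points with $\tau$ and $\tau'$ exchanged.

For a link with offset near $s_j$, choose $\tau$, independently of $\eta$, so that

$$\tau,\quad s_j-\tau,\quad2\tau,\quad2s_j-2\tau,\quad2\tau-s_j$$

all lie in $I$ modulo 1. Each condition excludes a closed set of measure $0.04$, so a nonempty open set of choices remains. Since $I=1-I$, all the extra points are then ignored. We also choose these rationals so that the relays at any one type have distinct limiting offsets. For small $\eta$, all nodes within two hops then have distinct phases.

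Reflection about any $g\in\Gamma$, with the signs exchanged, preserves the radio graph and the state. It fixes the anchors and relays at phase $g$. Their views are therefore symmetric, and they do not move. It also shows that nodes of the same type and opposite sign feel opposite forces. Hence any connected component realizes (9), and Sections II-E and II-F apply.

**Theorem III.1.** Let M-DWARF be given by (1) and (11).

1. On every ring with $3k+1\ge10$ nodes, it has an optimal equilibrium that is unstable for every gain.
2. On some two-hop network, for every sufficiently small gain, it has trajectories whose gaps do not converge.

The first statement disproves the conjecture of [1]. Theorems I.2 and II.5 show that the difficulty extends beyond the particular force (11) to every absorbing rule in their respective classes that departs from DESYNC in the stated sense.

Our non-convergent trajectories lie in a symmetric subspace, which has measure zero among all states. We do not know whether a fast absorbing rule can converge from almost every state on every network. Theorem II.5 also uses general perception graphs, and we do not claim it for two-hop networks alone. Sequential updates and rules with memory, such as the accelerated DESYNC of [5], lie outside our model.

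## References

[1] S. Choochaisri, K. Apicharttrisorn and C. Intanagonwiwat. Stable desynchronization for wireless sensor networks: (III) Stability analysis. arXiv:1704.07010, 2017.

[2] S. Choochaisri, K. Apicharttrisorn and C. Intanagonwiwat. Stable desynchronization for wireless sensor networks: (I) Concepts and algorithms. arXiv:1704.07002, 2017.

[3] J. Degesys, I. Rose, A. Patel and R. Nagpal. DESYNC: Self-organizing desynchronization and TDMA on wireless sensor networks. *IPSN*, 2007.

[4] J. Degesys and R. Nagpal. Towards desynchronization of multi-hop topologies. *IEEE SASO*, 2008.

[5] N. Deligiannis, J. F. C. Mota, G. Smart and Y. Andreopoulos. Fast desynchronization for decentralized multichannel medium access control. arXiv:1507.06239, 2015.

[6] L. Ferrari, A. Scaglione, R. Gentz and Y.-W. P. Hong. Convergence results on pulse coupled oscillator protocols in locally connected networks. arXiv:1705.05954, 2017.

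[7] L. J. Schulman and A. Sinclair. Analysis of a classical matrix preconditioning algorithm. arXiv:1504.03026, 2015.

[8] J. Milnor. Games against nature. In *Decision Processes*, Wiley, 1954. K. J. Arrow and L. Hurwicz. An optimality criterion for decision-making under ignorance. In *Uncertainty and Expectations in Economics*, Blackwell, 1972.

[9] B. C. Goodwin. Oscillatory behavior in enzymatic control processes. *Advances in Enzyme Regulation* 3, 1965.

[10] M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.
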